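# Fractional switch portfolio: the optimal wealth guarantee from a fallible classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary switch portfolio of Li *et al.* (2017) uses a classifier to choose between the 1/N portfolio and the successive constant rebalanced portfolio. Their main theorem bounds its log-wealth by a weighted average of those of the 1/N portfolio and an oracle, less a penalty for classification error. We show that the theorem fails as stated, and we determine the optimal bound of this type. It is attained by dividing capital between the two strategies. It holds for the actual wealth, at every time and in every market, with no condition on the classifier. If the oracle outgrows the 1/N portfolio at rate $g$ and the error frequency is $u$, the guaranteed excess growth rate is an explicit function of $(g,u)$. This function is positive whenever $g>0$ and is asymptotic to $g^2/\{8u(1-u)\}$ as $g\to0$. No strategy can guarantee more for every number of stocks, and a strictly binary rule can guarantee no excess growth.

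*Keywords:* Classification error; Follow the leader; Mutual information; Portfolio selection; Universal portfolio

*JEL Classification:* C38, C44, G11

## 1. Introduction

The 1/N rule is a hard benchmark to beat (DeMiguel *et al.* 2009). The universal portfolio of Cover (1991) matches the growth rate of the best constant rebalanced portfolio (BCRP). For bounded returns, so does the successive constant rebalanced portfolio (SCRP), which follows the leader (Gaivoronski and Stella 2000, Hazan *et al.* 2007). These results promise no excess growth when the BCRP itself grows no faster than the 1/N rule.

The 1/N rule and the SCRP are the two extreme learning rates of the aggregating algorithm (Vovk and Watkins 1998). Li *et al.* (2017) took as their target an oracle that holds the better of the two in each period. Their binary switch portfolio (BSP) imitates this oracle with the help of a classifier. Their Theorem 3.5 asserts that, when the classification error is small enough, a conditionally averaged version of the BSP's wealth captures part of the oracle's advantage with probability tending to one.

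The obstacle to such a result is that an error rate counts mistakes and ignores their size. The market timing model of Henriksson and Merton (1981) avoids this by assuming that accuracy does not depend on the size of returns. Without that assumption, the betting scheme of Kelly (1956) loses at most the entropy of the error rate per period against the oracle. Barron and Cover (1988) and Tepedelenlioglu (2021) give related information bounds. For realistic error rates, however, this entropy far exceeds the oracle's whole advantage.

More recently, Zhang *et al.* (2025) constructed a portfolio that competes with the hindsight optimum under perfect predictions and retains the geometric mean of the assets under adversarial ones. MohammadpourAzari *et al.* (2026) proved tracking and safety bounds for untrusted predictions. We know of no earlier result that identifies the best guarantee at a given error frequency.

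In this paper, we determine that guarantee. Our results are as follows.

1. A weighted-average bound holds pathwise for the actual wealth, simultaneously for all weights, with no assumption on the market or the classifier (Theorem 3.2). Its penalty is an empirical conditional mutual information. It covers any finite-valued side information, which addresses a question about auxiliary variables raised by Li *et al.* (2017).
2. For bounded returns, the resulting portfolio overtakes the 1/N rule whenever the oracle's cumulative advantage grows faster than $\sqrt n$, however poor the classifier is (Theorem 3.4).
3. The bound is optimal among all investment strategies, at every error frequency and every size of the oracle's advantage (Theorem 4.2).

The portfolio is the algorithm of Cover and Ordentlich (1996), run on the two strategies. The contribution is the guarantee and its optimality. Part of the gain is the familiar rebalancing premium (Fernholz and Shay 1982, Campbell and Wong 2025), whose analogue in online learning is the negative variance term of van der Hoeven *et al.* (2022). A market can neutralize an accurate classifier only by making its rare mistakes large, and large moves raise this premium. Our bound gives the exact balance between the two effects.

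Section 2 reviews the BSP, gives the counterexample and establishes a bound for the SCRP in arbitrary markets. Section 3 presents the portfolio and its guarantees, Section 4 treats optimality, and Section 5 concludes. Conditions and proofs are collected in Appendices 1 and 2.

## 2. The BSP approach

### 2.1. Portfolios and benchmarks

There are $p\ge2$ stocks, with price relatives $\boldsymbol x_t\in(0,\infty)^p$ in period $t$. Portfolios belong to the simplex $B$ and trading is free of cost. A strategy selects $\boldsymbol b_t\in B$ before $\boldsymbol x_t$ is revealed and earns $W_n=\prod_{t\le n}\boldsymbol x_t^T\boldsymbol b_t$.

Write $W_n(\boldsymbol b)$ for the wealth of a constant portfolio $\boldsymbol b$, and let $\boldsymbol b_n^*$ be any maximizer. The 1/N rule holds $\boldsymbol b^{(0)}=(1/p,\dots,1/p)^T$ and the SCRP holds $\boldsymbol b_t^{(\infty)}=\boldsymbol b_{t-1}^*$. Their one-period returns are $y_t^{(0)}$ and $y_t^{(\infty)}$, and their wealths are $W_n^{(0)}$ and $W_n^{(\infty)}$.

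Put $d_t=\log(y_t^{(\infty)}/y_t^{(0)})$. The *label* $\sigma_t$ is 1 if $d_t>0$ and 0 if $d_t<0$, with ties resolved arbitrarily. The oracle's wealth and its advantage per period are

$$W_n^*=\prod_{t\le n}\max\{y_t^{(0)},y_t^{(\infty)}\},\qquad g_n=\frac1n\log\frac{W_n^*}{W_n^{(0)}}=\frac1n\sum_{t\le n}d_t^+ .$$

### 2.2. The published bound for the BSP

The classifier of Li *et al.* (2017) predicts whether $\sigma_t=\sigma_{t-1}$. This is equivalent to issuing a prediction $\hat\sigma_t$ of $\sigma_t$. Their $K$-nearest neighbour classifier predicts no change if the label was unchanged in more than half of the last $K$ periods. The BSP holds the SCRP when $\hat\sigma_t=\sigma_{t-1}=1$ and the past error frequency is at most a threshold $u$. Otherwise it holds $\boldsymbol b^{(0)}$. Its wealth is denoted by $\tilde W_n$.

Their theorem concerns *compressed* wealth, in which the log-return of period $t$ is replaced by its conditional expectation given $\boldsymbol x_1,\dots,\boldsymbol x_{t-1}$ and $\sigma_1,\dots,\sigma_t$. For $i,j\in\{0,\infty\}$, let $\Upsilon_{i,j}$ be the sum of the corresponding conditional expectations of $|d_t|$ over the periods $t\le n$ in which the oracle passes from strategy $i$ to strategy $j$. Put $\lambda_n=\Upsilon_{\infty,\infty}/(\Upsilon_{\infty,\infty}+\Upsilon_{0,\infty})$. Under Conditions (B.1) and (B.2), the theorem asserts that the compressed wealths satisfy

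$$\log\tilde W_n\ge(1-\lambda_n)\log W_n^{(0)}+\lambda_n\log W_n^*-u(\Upsilon_{\infty,\infty}+\Upsilon_{\infty,0})\quad\text{and}\quad\tilde W_n\ge W_n^{(0)}\tag{1}$$

with probability tending to one.

**Proposition 2.1** *There is a two-stock market satisfying (A.2) in which the 10-nearest neighbour classifier satisfies (B.1) and (B.2) with $u=1/4$, and yet*

$$\log(\tilde W_n/W_n^{(0)})=-0.008\,n+O(1)$$

*for both actual and compressed wealth. Both inequalities in (1) fail for all large $n$.*

*Remark 1* Step (B12) of the published proof bounds by $u$ the probability of an error given the past and the current label. Condition (B.1) controls only the unconditional probability, so errors may fall on the largest moves.

### 2.3. A general bound for the SCRP

Without bounds on the returns, the SCRP can lose almost everything in one period. The next lemma shows that it still keeps up with the BCRP once such losses are truncated. For $0<\nu\le1$, let

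$$\rho_n(\nu)=\Big(1+\log\frac1\nu\Big)\Big(1+\frac{2p\log(1+n^2)}{\nu^2}\Big).$$

**Lemma 2.2** *In every market, for all $n\ge1$ and $0<\nu\le1$,*

$$\sum_{t\le n}\log\max\{y_t^{(\infty)},\nu\|\boldsymbol x_t\|_\infty\}\ge\log W_n(\boldsymbol b_n^*)-\rho_n(\nu).$$

*Remark 2* Under (A.2), the truncation is inactive for $\nu=c_1/c_2$. We then recover the logarithmic regret of Hazan *et al.* (2007), whose log-determinant method is used in the proof. In general, the truncation can be paid for by a small holding of $\boldsymbol b^{(0)}$, a device also used by Helmbold *et al.* (1998).

## 3. The fractional switching method

### 3.1. The portfolio

Suppose that a signal $s_t$, with values in a set $S$ of size $k$, is available before period $t$. It may contain the outputs of several classifiers, past labels or discretized economic variables. For $q\in[0,1]$, define

$$V_{n,s}(q)=\prod_{t\le n:\,s_t=s}\big\{(1-q)y_t^{(0)}+q\,y_t^{(\infty)}\big\}.$$

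**Definition 3.1** Let $\pi$ be the Beta$(1/2,1/2)$ distribution. The *fractional switch portfolio* (FSP) holds $(1-\hat q_t)\boldsymbol b^{(0)}+\hat q_t\boldsymbol b_t^{(\infty)}$, where

$$\hat q_t=\frac{\int q\,V_{t-1,s_t}(q)\,\pi(\mathrm dq)}{\int V_{t-1,s_t}(q)\,\pi(\mathrm dq)}.$$

Its wealth is denoted by $\hat W_n$.

Cover and Ordentlich (1996) proved that this rule satisfies, for arbitrary sequences of two returns and of signals,

$$\log\hat W_n\ge\sum_{s\in S}\max_{0\le q\le1}\log V_{n,s}(q)-k\log(2\sqrt{n+1}).\tag{2}$$

*Remark 3* Let the signal record $\hat\sigma_t$ and the decision of the BSP, which requires $k=3$. Then (2) gives $\hat W_n\ge\tilde W_n/(2\sqrt{n+1})^3$. Thus the FSP never has a lower asymptotic growth rate than the BSP.

### 3.2. The wealth of the FSP

Let $h(w)=-w\log w-(1-w)\log(1-w)$, and let $\mathrm{KL}(w,q)$ be the Kullback–Leibler divergence between the Bernoulli laws with means $w$ and $q$. For a distribution $\mu$ on $S\times\{0,1\}$, write $\mu(s)$ for its first marginal and $f_s=\mu(s,1)/\mu(s)$, ignoring states of mass zero. For $\alpha,\lambda\ge0$ with $\alpha+\lambda\le1$, put $w_\sigma=\alpha+\lambda\sigma$ and $q_s=\alpha+\lambda f_s$. Define

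$$I(\mu;\alpha,\lambda)=\mathrm E_\mu\,\mathrm{KL}(w_\sigma,q_s)=\mathrm E_\mu\{h(q_s)-h(w_\sigma)\},\tag{3}$$

$$\Psi(g,\mu)=\max_{\alpha,\lambda}\{\lambda g-I(\mu;\alpha,\lambda)\}.$$

The two forms in (3) agree because $q_s=\mathrm E_\mu(w_\sigma\mid s)$. The quantity $I$ is the conditional mutual information, given the signal, between the label and a noisy copy of it that equals 1 with probability $w_\sigma$. Let $\mu_n$ be the empirical distribution of $(s_t,\sigma_t)$, $t\le n$.

**Theorem 3.2** *For every market, every signal sequence, every $n\ge1$ and all $\alpha,\beta,\lambda\ge0$ with $\alpha+\beta+\lambda=1$,*

$$\log\hat W_n\ge\beta\log W_n^{(0)}+\alpha\log W_n(\boldsymbol b_n^*)+\lambda\log W_n^*-nI(\mu_n;\alpha,\lambda)-R_n,\tag{4}$$

*where*

$$R_n=k\log(2\sqrt{n+1})+pn^{2/3}+\rho_n(n^{-1/3})=O(n^{2/3}\log^2n).$$

*In particular,*

$$\log(\hat W_n/W_n^{(0)})\ge n\Psi(g_n,\mu_n)-R_n.\tag{5}$$

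*Under (A.2), one may take $R_n=k\log(2\sqrt{n+1})+\rho_n(c_1/c_2)=O(\log n)$.*

For the direct counterpart of (1), suppose that $\hat\sigma_t$ is a function of $s_t$. Let $u_n$ be the fraction of periods $t\le n$ with $\hat\sigma_t\ne\sigma_t$. Define

$$\varphi_\lambda(u)=h\Big(\frac{1-\lambda}2+\lambda u\Big)-h\Big(\frac{1-\lambda}2\Big),\qquad\psi(g,u)=\max_{0\le\lambda\le1}\{\lambda g-\varphi_\lambda(u)\}.$$

The function $\varphi$ is familiar from source coding with side information (Wyner and Ziv 1976).

**Corollary 3.3** *In every market, for all $n\ge1$ and all $\lambda\in[0,1]$,*

$$\log\hat W_n\ge(1-\lambda)\log W_n^{(0)}+\lambda\log W_n^*-n\varphi_\lambda(u_n)-R_n.\tag{6}$$

*Hence $\log(\hat W_n/W_n^{(0)})\ge n\psi(g_n,u_n)-R_n$. For $g\ge0$ and $0\le u\le1$, we have $\psi(g,u)\ge\max\{g-h(u),\log\cosh g\}$. For $0<u<1$,*

$$\frac g2\tanh\frac{g}{4u(1-u)}\le\psi(g,u)\le\frac{g^2}{8u(1-u)}.\tag{7}$$

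*Remark 4* Neither (B.1) nor (B.2) is assumed, and $\lambda$ may be chosen after the data are seen. If (B.1) holds with $u\le1/2$, then $\mathrm E\varphi_\lambda(u_n)\le\varphi_\lambda(u)+o(1)$, because $\varphi_\lambda$ is continuous, concave and nondecreasing on $[0,1/2]$.

*Remark 5* The case $\lambda=1$ of (6) is Kelly's bound, and the case $\lambda=0$ says that the FSP keeps up with the 1/N rule. The gain comes from intermediate weights. In the market of Proposition 2.1, $g_n\to0.058$ and $u_n\to0.2$, so Kelly's bound is negative. By (7), the FSP outgrows the 1/N rule there at a rate of at least $0.0026$. The rate asserted by (1) is $0.002$, and the BSP achieves $-0.008$.

The second assertion in (1) also has a counterpart with no condition on the classifier.

**Theorem 3.4** *For any signal sequence, $\hat W_n/W_n^{(0)}\to\infty$ on every market path for which*

*(a) $n^{1/6}g_n/\log n\to\infty$, or*

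*(b) Condition (A.2) holds and $\sqrt n\,g_n\to\infty$.*

*Remark 6* The scale $n^{-1/2}$ in (b) is that of pure noise. Let $\boldsymbol x_t=(1+\epsilon_t/2,1-\epsilon_t/2)^T$ with independent fair signs $\epsilon_t$. The expected distance of the SCRP from $\boldsymbol b^{(0)}$ is of order $t^{-1/2}$, so $\mathrm Eg_n$ is of order $n^{-1/2}$. Yet for every strategy $W_n/W_n^{(0)}$ is a nonnegative martingale, and hence is bounded almost surely.

## 4. Optimality

To prove that (5) is sharp, we must choose the differences $d_t$ adversarially. They are not free, because the SCRP is determined by the same market. If a fixed pair of stocks fluctuates symmetrically, the SCRP approaches the 1/N rule and $d_t$ vanishes. The next lemma overcomes this by passing the leadership along a long chain of similar stocks.

**Lemma 4.1** *For $D>0$ and $0<\varepsilon<1$, there are integers $p,n_0$ and a number $\delta>0$ with the following property. For each multiple $n$ of $n_0$ there are constants $a_{t,i}\in[0,1]$ and $v_{t,i}\in[-\varepsilon,0]$ such that, for all $\xi_1,\dots,\xi_n\in[-D,D]$ with $\max_{t\le n}|\xi_1+\dots+\xi_t|\le\delta n$, the market*

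$$x_{t,i}=\exp(a_{t,i}\xi_t+v_{t,i}),\qquad t\le n,\ i\le p,$$

*satisfies $|\log y_t^{(0)}|\le\varepsilon$ and $|\log y_t^{(\infty)}-\xi_t|\le\varepsilon$ for $\varepsilon n<t\le n$.*

In the next theorem, a strategy may hold any portfolios in $B$, may randomize, and may know $n$ and the law of the market. It is *binary* if it holds either $\boldsymbol b^{(0)}$ or $\boldsymbol b_t^{(\infty)}$ in each period.

**Theorem 4.2** *Let $\mu$ be a strictly positive distribution on $S\times\{0,1\}$ and let $\varepsilon>0$.*

*(a) For every $g>0$ there are $p,c_1,c_2$, a nonrandom signal sequence and, for each $n$ in an infinite arithmetic progression, a random $p$-stock market satisfying (A.2), such that the following holds. For every strategy, with probability tending to one,*

$$|g_n-g|\le\varepsilon,\qquad\|\mu_n-\mu\|_1\le\varepsilon,\qquad\frac1n\log\frac{W_n}{W_n^{(0)}}\le\Psi(g,\mu)+\varepsilon.$$

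*(b) For binary strategies, statement (a) holds with $\Psi(g,\mu)$ replaced by $0$.*

*(c) For every sufficiently small $g>0$ there are random two-stock markets, with price relatives in $[1/2,3/2]$ and nonrandom signals, such that for every strategy, with probability tending to one,*

$$|g_n/g-1|\le\varepsilon,\qquad\|\mu_n-\mu\|_1\le\varepsilon,\qquad\frac1n\log\frac{W_n}{W_n^{(0)}}\le(1+\varepsilon)\Psi(g,\mu).$$

*(d) Let $S=\{0,1\}$ and $0<u<1$. If $\mu(s,\sigma)$ equals $(1-u)/2$ for $s=\sigma$ and $u/2$ otherwise, then $\Psi(g,\mu)=\psi(g,u)$.*

*Remark 7* The function $\Psi$ is continuous by (3). By (a), it is the largest continuous function for which any strategy can satisfy (5) for every $p$ with a remainder $o(n)$. This remains true if the remainder may depend on $p,c_1,c_2$. By (d), the same holds for $\psi$ among guarantees based on $(g_n,u_n)$. By (c) and (7), the constant in $\psi(g,u)\sim g^2/\{8u(1-u)\}$ is optimal already for pairs of stocks, the main empirical setting of Li *et al.* (2017).

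*Remark 8* Part (b) shows that no other binary rule can repair the BSP on the basis of these statistics. However small the positive error frequency, fractional positions are needed to secure any share of the oracle's advantage.

## 5. Concluding remarks

We have determined the excess growth over the 1/N rule that can be guaranteed from the oracle's advantage and the joint frequencies of signals and labels. One portfolio attains it for all values of these quantities, without knowing them in advance.

Optimality here refers to guarantees that are valid for every signal sequence and every number of stocks. For a fixed number of stocks we have proved it only for $p=2$ and to leading order as $g\to0$. We do not claim that the remainder $R_n$ is optimal, and transaction costs are not covered.

## Appendix 1. Conditions

We keep the labels of Li *et al.* (2017). Each condition is used only where it is named.

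**(A.2)** All price relatives lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$.

**(B.1)** $\limsup_t\mathrm P(\hat\sigma_t\ne\sigma_t)\le u$.

**(B.2)** $\mathrm P\{\Upsilon_{\infty,\infty}/(\Upsilon_{\infty,\infty}+\Upsilon_{\infty,0})\ge u\}\to1$ as $n\to\infty$.

## Appendix 2. Proofs

### Proof of Proposition 2.1

Let $U$ be uniform on $\{1,\dots,10\}$. Set $\xi_t=0.5$ for $t\le U$. Afterwards, repeat a cycle of ten values: $0.5$, then $0.01$ eight times, then $-0.16$. Let $\boldsymbol x_t=(e^{\xi_t},2-e^{\xi_t})^T$. Then (A.2) holds and $y_t^{(0)}=1$.

Since $e^{-0.5}-1<-0.39$ and $e^{0.16}-1<0.18$, we have for every $t\ge1$

$$\sum_{r\le t}\Big(\frac{x_{r,2}}{x_{r,1}}-1\Big)=2\sum_{r\le t}(e^{-\xi_r}-1)<0.$$

The left side is the derivative of the concave function $\log W_t$ at $(1,0)^T$ in the direction of the second stock. Hence $\boldsymbol b_t^*=(1,0)^T$, and $d_t=\xi_t$ for $t\ge2$.

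Eventually the label changes exactly twice in any ten consecutive periods, so the classifier always predicts no change. The phase of the cycle is uniform, so the error probability is $1/5$ in each late period. Thus (B.1) holds. The error frequency also tends to $1/5$, so the BSP eventually holds the SCRP exactly when $\sigma_{t-1}=1$.

After period 12 the value of $U$ is known, so compression changes only boundedly many terms. In each later cycle, $\Upsilon_{0,\infty}$, $\Upsilon_{\infty,\infty}$ and $\Upsilon_{\infty,0}$ increase by $0.5$, $0.08$ and $0.16$. The ratio in (B.2) therefore tends to $1/3>u$. Relative to the 1/N rule, the BSP earns $0.08-0.16=-0.08$ per cycle, whereas (1) asserts at least $0.08-0.24/4=0.02$. □

### Proof of Lemma 2.2

Rescaling $\boldsymbol x_t$ changes both sides equally, so assume $\|\boldsymbol x_t\|_\infty=1$. Write

$$y_t=y_t^{(\infty)},\qquad y_t'=\boldsymbol x_t^T\boldsymbol b_t^*,\qquad\Delta_t=\boldsymbol b_t^*-\boldsymbol b_{t-1}^*,\qquad z_t=1-\frac{y_t}{y_t'}=\frac{\boldsymbol x_t^T\Delta_t}{y_t'}.$$

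Since $W_t(\boldsymbol b_t^*)\le W_{t-1}(\boldsymbol b_{t-1}^*)\,y_t'$,

$$\log W_n(\boldsymbol b_n^*)\le\sum_{t\le n}\log y_t'.\tag{8}$$

The first-order conditions give $\nabla\log W_t(\boldsymbol b_t^*)^T\Delta_t\ge0\ge\nabla\log W_{t-1}(\boldsymbol b_{t-1}^*)^T\Delta_t$. Subtracting,

$$z_t\ge\sum_{r<t}\frac{(\boldsymbol x_r^T\Delta_t)^2}{(\boldsymbol x_r^T\boldsymbol b_t^*)(\boldsymbol x_r^T\boldsymbol b_{t-1}^*)}\ge\sum_{r<t}(\boldsymbol x_r^T\Delta_t)^2.$$

In particular $0\le z_t<1$, and so $(\boldsymbol x_t^T\Delta_t)^2=(z_ty_t')^2\le z_t$.

Let $M_t=n^{-1}\mathbf I+\sum_{r\le t}\boldsymbol x_r\boldsymbol x_r^T$ and $\ell_t=\boldsymbol x_t^TM_t^{-1}\boldsymbol x_t$. As $\|\Delta_t\|_2^2\le2$, we have $\Delta_t^TM_t\Delta_t\le2(z_t+1/n)$. The Cauchy–Schwarz inequality gives $(z_ty_t')^2\le2\ell_t(z_t+1/n)$. Therefore

$$z_t-\frac1n\le\frac{z_t^2}{z_t+1/n}\le\frac{2\ell_t}{(y_t')^2}.$$

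Next, $\ell_t=1-\det M_{t-1}/\det M_t\le\log(\det M_t/\det M_{t-1})$. Since $\det M_0=n^{-p}$ and $\det M_n\le(\operatorname{tr}M_n/p)^p\le(n+1/n)^p$, we get $\sum_t\ell_t\le p\log(1+n^2)$. Hence

$$\sum_{t:\,y_t'\ge\nu}z_t\le1+2p\nu^{-2}\log(1+n^2).\tag{9}$$

Put $\varrho_t=y_t'/\max\{y_t,\nu\}$. If $y_t'<\nu$, then $\log\varrho_t<0$. Otherwise $1\le\varrho_t\le1/\nu$ and $1-1/\varrho_t\le z_t$. Using $1+\log\varrho_t\le\varrho_t$, we obtain in this case

$$\log\varrho_t\le(1-1/\varrho_t)(1+\log\varrho_t)\le z_t\{1+\log(1/\nu)\}.$$

Sum over $t$ and apply (8) and (9). □

### Proof of Theorem 3.2

Concavity of the logarithm gives the Gibbs variational inequality

$$\log\{(1-q)y+qy'\}\ge(1-w)\log y+w\log y'-\mathrm{KL}(w,q)\tag{10}$$

for $y,y'>0$ and $q,w\in[0,1]$. Fix $\nu\in(0,1]$ and put

$$\bar y_t=\frac{y_t^{(\infty)}+p\nu\,y_t^{(0)}}{1+p\nu},\qquad m_t=\max\{y_t^{(\infty)},\nu\|\boldsymbol x_t\|_\infty\}.$$

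Because $py_t^{(0)}\ge\|\boldsymbol x_t\|_\infty$, we have $\log\bar y_t\ge\log m_t-p\nu\ge\log y_t^{(\infty)}-p\nu$.

Compute $q_s$ from $\mu_n$, and apply (10) with $w=\alpha+\lambda\sigma_t$. Since $1-w=\beta+\lambda(1-\sigma_t)$, this yields

$$\begin{aligned}\log\{(1-q_{s_t})y_t^{(0)}+q_{s_t}\bar y_t\}\ge{}&\beta\log y_t^{(0)}+\alpha\log m_t+\lambda\log\max\{y_t^{(0)},y_t^{(\infty)}\}\\&-\mathrm{KL}(w_{\sigma_t},q_{s_t})-p\nu.\end{aligned}$$

The left sides sum to $\sum_s\log V_{n,s}(q_s/(1+p\nu))$, and the divergences sum to $nI(\mu_n;\alpha,\lambda)$. Now (2) and Lemma 2.2, with $\nu=n^{-1/3}$, give (4). Inequality (5) follows from $W_n(\boldsymbol b_n^*)\ge W_n^{(0)}$.

Under (A.2), take $\nu=c_1/c_2$, so that $m_t=y_t^{(\infty)}$. The same argument with $\bar y_t=y_t^{(\infty)}$ has no term $p\nu$. □

### Proof of Corollary 3.3

Take $\alpha=\beta=(1-\lambda)/2$. Then $h(w_0)=h(w_1)$, and (3) becomes

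$$I(\mu;(1-\lambda)/2,\lambda)=\sum_s\mu(s)\varphi_\lambda(f_s).\tag{11}$$

The function $\varphi_\lambda$ is concave and symmetric about $1/2$. The error frequency within state $s$ is $f_s$ or $1-f_s$. By Jensen's inequality, (11) with $\mu=\mu_n$ is at most $\varphi_\lambda(u_n)$. This proves (6).

Let

$$J(\lambda)=\log2-h\Big(\frac{1-\lambda}2\Big)=\sum_{j\ge1}\frac{\lambda^{2j}}{2j(2j-1)},\qquad v=1-2u.$$

Then $\varphi_\lambda(u)=J(\lambda)-J(v\lambda)\le J(\lambda)$. The choices $\lambda=1$ and $\lambda=\tanh g$ give the bounds $g-h(u)$ and $\log\cosh g$.

From the series and $0\le1-v^{2j}\le j(1-v^2)=4ju(1-u)$, we obtain

$$2u(1-u)\lambda^2\le\varphi_\lambda(u)\le2u(1-u)\,\lambda\operatorname{artanh}\lambda.$$

The left inequality gives the upper bound in (7). The right one, with $\lambda=\tanh[g/\{4u(1-u)\}]$, gives the lower bound. □

### Proof of Theorem 3.4

By (11) and $\varphi_\lambda\le J(\lambda)$,

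$$\Psi(g,\mu)\ge\log\cosh g\qquad\text{for every }\mu.\tag{12}$$

Under (a), $n\log\cosh g_n/R_n\to\infty$, so (5) gives the claim.

For (b), take $q=1/2$ in every state in (2) and apply Lemma 2.2 with $\nu=c_1/c_2$. Since $|d_t|\le\log(c_2/c_1)$, there is a constant $c>0$ such that

$$\log\frac{\hat W_n}{W_n^{(0)}}\ge\frac12\log\frac{W_n^{(\infty)}}{W_n^{(0)}}+\sum_{t\le n}\log\cosh\frac{d_t}2-O(\log n)\ge c\sum_{t\le n}d_t^2-O(\log n).$$

The number $g_t$ is the average of $d_1^+,\dots,d_t^+$. Hardy's inequality (Hardy *et al.* 1952, Theorem 326) therefore gives $\sum_{t\le n}g_t^2\le4\sum_{t\le n}(d_t^+)^2$. Finally, $tg_t^2\to\infty$ implies $\sum_{t\le n}g_t^2/\log n\to\infty$. □

### Proof of Lemma 4.1

We choose large integers $L\ge2$, $T\ge3$ and $p$, in this order. Put $n_0=pL(L+1)$, $\delta=1/(2pn_0)$ and $n=mn_0$. We use the logarithmic cutoff familiar from potential theory,

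$$\Lambda(r)=\Big(1-\frac{\log(1+|r|)}{\log T}\Big)^+,\qquad r\in\mathbb Z.$$

For an integer $\ell\ge0$,

$$|\Lambda(r+\ell)-\Lambda(r)|\le\frac1{\log T}\log\Big(1+\frac{\ell}{1+\min\{|r|,|r+\ell|\}}\Big).$$

Each value of the minimum occurs for at most four integers $r$. Since $\int_0^\infty\log^2(1+\ell/x)\,\mathrm dx=\pi^2\ell/3$, it follows that

$$\sum_{r\in\mathbb Z}\{\Lambda(r+\ell)-\Lambda(r)\}^2\le\frac{14\,\ell}{\log^2T}.\tag{13}$$

(I) *The market.* In the first $pLm$ periods, set $a_{t,i}=0$ and $v_{t,i}=-i/(pL)$. Divide the remaining periods into $p$ blocks of length $L^2m$. In block $j$, set

$$a_{t,i}=\Lambda(i-j),\qquad v_{t,i}=-2L^{-2}\,\mathbf 1\{i<j\}.$$

Then $-1/L\le v_{t,i}\le0$, and the initial phase occupies a fraction $1/(L+1)$ of the time.

(II) *The position of the leader.* Fix a period $t$ in block $j$ and a stock $i$. Let $\ell=|i-j|$ and

$$z_r=\log(x_{r,i}/x_{r,j})=(a_{r,i}-a_{r,j})\xi_r+(v_{r,i}-v_{r,j}),$$

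so that $|z_r|\le D+1$. Let $\theta\in[0,1)$ be the fraction of block $j$ that precedes period $t$. The sum $\sum_{r<t}(v_{r,i}-v_{r,j})$ equals $-m\ell$ if $i\ge j$, and equals $m\ell-2m(\ell-1+\theta)$ if $i<j$. In both cases it is at most $m(2-\ell)$.

The coefficient of $\xi_r$ is constant on each block and has modulus at most one. Its terms therefore contribute at most $2p\delta n=m$. Thus

$$\sum_{r<t}z_r\le m(3-\ell).$$

The squared differences $(v_{r,i}-v_{r,j})^2$ sum to at most $m\ell/L$ over the initial phase and at most $4m\ell/L^2$ over the blocks. Together with (13), this gives

$$\sum_{r<t}z_r^2\le m\ell\Big(\frac{28D^2L^2}{\log^2T}+\frac6L\Big).$$

Take $L$, and then $T$, so large that the bracket is at most $e^{-D-1}/2$. Since $e^z-1\le z+e^{D+1}z^2$ for $|z|\le D+1$,

$$\sum_{r<t}\Big(\frac{x_{r,i}}{x_{r,j}}-1\Big)\le m\Big(3-\frac{|i-j|}2\Big).$$

The leader $\boldsymbol b=\boldsymbol b_{t-1}^*$ has done at least as well as stock $j$. Using $\log x\le x-1$,

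$$0\le\sum_{r<t}\log\frac{\boldsymbol x_r^T\boldsymbol b}{x_{r,j}}\le m\sum_ib_i\Big(3-\frac{|i-j|}2\Big).$$

Hence $\sum_ib_i|i-j|\le6$.

(III) *The returns.* We have $1-\Lambda(r)\le|r|/\log T$, and $\Lambda$ is nonzero at no more than $2T$ integers. Consequently,

$$|y_t^{(\infty)}-e^{\xi_t}|\le e^D\Big(\frac{6D}{\log T}+\frac1L\Big),\qquad|y_t^{(0)}-1|\le e^D\Big(\frac{2DT}p+\frac1L\Big).$$

All four numbers being compared are at least $e^{-D-1}$, so their logarithms differ by at most $e^{D+1}$ times these bounds. Taking $L\ge1/\varepsilon$ large, then $T$, and then $p$ completes the proof. □

### Proof of Theorem 4.2

(I) *The least favourable law.* Let $(\alpha,\lambda)$ attain $\Psi(g,\mu)$. By (12), $\Psi(g,\mu)>0$, so $\lambda>0$. Since $0<f_s<1$, we have $w_0<q_s<w_1$ for all $s$.

In terms of $(w_0,w_1)$, the objective is

$$(w_1-w_0)g-\mathrm E_\mu h(q_s)+\mathrm E_\mu h(w_\sigma).$$

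The first two terms are smooth near the maximizer, while $h$ has infinite inward slope at 0 and at 1. Hence $0<w_0<w_1<1$, and the maximizer is interior.

Define

$$\xi(s,\sigma)=\log\frac{w_\sigma(1-q_s)}{(1-w_\sigma)q_s}.$$

This is positive for $\sigma=1$ and negative for $\sigma=0$. Differentiating (3) gives $\partial_\alpha I=\mathrm E_\mu\xi$ and $\partial_\lambda I=\mathrm E_\mu(\sigma\xi)$. The first-order conditions are therefore

$$\mathrm E_\mu\xi=0,\qquad\mathrm E_\mu\xi^+=\mathrm E_\mu(\sigma\xi)=g.\tag{14}$$

Fix a signal sequence with limiting frequencies $\mu(s)$. Let $\tau_t$ be independent Bernoulli variables with means $f_{s_t}$, and put $\xi_t=\xi(s_t,\tau_t)$. Almost surely, the empirical law of $(s_t,\tau_t)$ tends to $\mu$. In particular, $\max_{t\le n}|\xi_1+\dots+\xi_t|=o(n)$.

(II) *An upper bound on wealth.* We use the standard comparison with the log-optimal portfolio (Algoet and Cover 1988). Suppose that a strategy's return in period $t$ is at most $1-c_t+c_te^{\xi_t}$, where the real number $c_t$ is determined before $\tau_t$ is drawn. Since $\mathrm Ew_{\tau_t}=q_{s_t}$, the variable

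$$(1-c_t+c_te^{\xi_t})\frac{1-w_{\tau_t}}{1-q_{s_t}}=(1-c_t)\frac{1-w_{\tau_t}}{1-q_{s_t}}+c_t\frac{w_{\tau_t}}{q_{s_t}}$$

has conditional mean one. Hence $\mathrm E(W_n/Z_n)\le1$, where $Z_n=\prod_{t\le n}(1-q_{s_t})/(1-w_{\tau_t})$.

Now $\log\{(1-q_s)/(1-w_\sigma)\}=w_\sigma\xi(s,\sigma)-\mathrm{KL}(w_\sigma,q_s)$. By (14), $n^{-1}\log Z_n\to\lambda g-I=\Psi(g,\mu)$ almost surely. Markov's inequality then gives, for every $\varepsilon'>0$,

$$\mathrm P\{n^{-1}\log W_n\le\Psi(g,\mu)+\varepsilon'\}\to1,\tag{15}$$

uniformly over such strategies.

(III) *Part (a).* Apply Lemma 4.1 with $D=\max|\xi|$ and an accuracy $\varepsilon'<\min\{1,\min|\xi|/2\}$. The resulting price relatives lie in $[e^{-D-1},e^D]$.

With probability tending to one, the condition on partial sums holds. Then $|d_t-\xi_t|\le2\varepsilon'$ and $\sigma_t=\tau_t$ for all $t>\varepsilon'n$. In the remaining periods, $|d_t|$ and $|\log y_t^{(0)}|$ are at most $2D+1$. Hence, with probability tending to one, each of $|g_n-g|$, $\|\mu_n-\mu\|_1$ and $|n^{-1}\log W_n^{(0)}|$ is at most $C\varepsilon'$, where $C$ depends only on $D$.

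For any portfolio $\boldsymbol b_t$, convexity and $v_{t,i}\le0$ give

$$\boldsymbol x_t^T\boldsymbol b_t\le\sum_ib_{t,i}e^{a_{t,i}\xi_t}\le1-c_t+c_te^{\xi_t},\qquad c_t=\sum_ib_{t,i}a_{t,i}.$$

The $a_{t,i}$ and $v_{t,i}$ are nonrandom, so $c_t$ is determined before $\tau_t$ and (15) applies. Taking $\varepsilon'$ small proves (a).

(IV) *Part (b).* Repeat the construction with $\xi(s,1)=g/f_s$ and $\xi(s,0)=-g/(1-f_s)$. The identities (14) and the signs are unchanged, so the estimates for $g_n$ and $\mu_n$ still hold. Now each $\xi_t$ has mean zero.

Let $c_t\in\{0,1\}$ indicate that a binary strategy holds the SCRP. With probability tending to one,

$$\log(W_n/W_n^{(0)})=\sum_{t\le n}c_td_t\le\sum_{t\le n}c_t\xi_t+C\varepsilon'n.$$

The last sum is a martingale with variance at most $nD^2$, so it is $o(n)$ in probability. This proves (b).

(V) *Part (c).* Use the variables of step (I), and put $\zeta=e^\xi-1$ and $\zeta_t=e^{\xi_t}-1$. Fix $T\ge1$ and define

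$$\omega_t=e^{Tt/n},\qquad\boldsymbol x_t=(1+\omega_t\zeta_t,\ 1-\omega_t\zeta_t)^T,\qquad\gamma=e^T\max|\zeta|.$$

By (14), $\max|\xi|\le g/\min\mu$. Thus $\gamma\to0$ as $g\to0$ with $T$ fixed, and the price relatives lie in $[1/2,3/2]$ for small $g$. Below, $\gamma$ is small and all implied constants are absolute.

For $\theta\in[-1,1]$, the portfolio $((1+\theta)/2,(1-\theta)/2)^T$ returns $1+\theta\omega_t\zeta_t$. In particular, $W_n^{(0)}=1$. Let $A_t=\sum_{r<t}\omega_r\zeta_r$ and $Q_t=\sum_{r<t}\omega_r^2\zeta_r^2$. Then

$$\frac{\partial}{\partial\theta}\log W_{t-1}=A_t-\theta\sum_{r<t}\frac{\omega_r^2\zeta_r^2}{1+\theta\omega_r\zeta_r}=A_t-\theta Q_t\{1+O(\gamma)\}.$$

The strong law and summation by parts give, almost surely and uniformly in $t\le n$,

$$\frac{A_t}n=\frac{\omega_t-1}T\,\mathrm E_\mu\zeta+o(1),\qquad\frac{Q_t}n=\frac{\omega_t^2-1}{2T}\,\mathrm E_\mu\zeta^2+o(1).$$

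Also, $\mathrm E_\mu\log(1+\zeta)=0$ implies $2\mathrm E_\mu\zeta=\{1+O(\gamma)\}\mathrm E_\mu\zeta^2$. For large $n$ and all $t\ge n/(2T)$, the leader is therefore interior, with $\theta=\{1+O(\gamma)\}/(1+\omega_t)$. For these periods,

$$d_t=\{1+O(\gamma)\}\frac{\omega_t}{1+\omega_t}\,\xi_t,\qquad\sigma_t=\tau_t.$$

For earlier periods, $\omega_t\le e^{1/2}$ and so $|d_t|=O(|\xi_t|)$. Since $\mathrm E_\mu|\xi|=2g$ and $\int_0^T(1+e^x)^{-1}\mathrm dx\le1$, we obtain, almost surely for large $n$,

$$g_n/g=1+O(\gamma+1/T),\qquad\|\mu_n-\mu\|_1=O(1/T).$$

Choose $T$ large and then $g$ small. A strategy that selects $\theta_t$ has return $1-c_t+c_te^{\xi_t}$ with $c_t=\theta_t\omega_t$. Hence (15), with $\varepsilon'=\varepsilon\Psi(g,\mu)$, proves (c).

(VI) *Part (d).* By joint convexity of the divergence, $I(\mu;\alpha,\lambda)$ is convex in $\alpha$. The given $\mu$ is invariant under $(s,\sigma)\mapsto(1-s,1-\sigma)$, so $I$ is invariant under $\alpha\mapsto1-\lambda-\alpha$. For fixed $\lambda$ it is therefore minimized at $\alpha=(1-\lambda)/2$, where it equals $\varphi_\lambda(u)$ by (11). □
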